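# Properly Learning DFA in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Díaz, Gavaldà, and Watanabe (1994) proved that exact learning of deterministic finite automata (dfa) with $n$ states takes parallel time $\Theta(n/\log n)$ on polynomially many processors. Their algorithm for PAC learning with Membership queries also takes nearly linear time. We show that the PAC problem can be solved exponentially faster. Given any $N$ strings of length at most $m$ and Membership queries to the target, a deterministic CRCW PRAM with polynomially many processors finds, in time $O(\log n\cdot\log(nNm))$, a dfa that classifies all these strings correctly and has *no more states than the target*. Hence dfa are properly PAC learnable with Membership queries in NC, under every distribution. We also show that, if there are pseudorandom functions in NC$^1$, no polynomial-time learner that outputs dfa can use only $o(\sqrt{\log n})$ rounds of queries.

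## 1 Introduction

Deterministic finite automata are the standard example of the power of queries in learning. From labelled examples alone, it is NP-hard to find a consistent dfa whose size is within a polynomial of the minimum [PW93], and prediction is hard under cryptographic assumptions [KV94]. With Membership queries, Angluin's algorithm [Ang87] learns them in polynomial time. It does so exactly if Equivalence queries are available, and in Valiant's PAC sense [Val84] if random examples are. In both cases its output has no more states than the target.

Parallel learning was studied by Vitter and Lin [VL92] in the PAC model and by Bshouty and Cleve (see [Bsh97]) in the exact model. For dfa, Balcázar, Díaz, Gavaldà, and Watanabe [BDGW94] showed that exact learning on polynomially many processors takes time $\Theta(n/\log n)$, where $n$ is the number of states. By simulating Equivalence queries, they also obtained a PAC learner running in time $O(n\log(n+m)/\log n)$, where $m$ bounds the length of the examples. We know of no better published bound for arbitrary targets and distributions. Their lower bound limits any approach that simulates an exact learner, but it does not apply to the PAC problem itself.

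Our main result is that this problem is in NC, with the same guarantee on the output as in Angluin's algorithm. We fit any sample of $N$ strings with a dfa no larger than the target, in deterministic parallel time $O(\log n\cdot\log(nNm))$. For examples of polynomial length and inverse-polynomial error, this gives a PAC learner running in time $O(\log^2 n)$.

Next we show that the number of rounds of queries cannot be made constant. Under a standard cryptographic assumption, $o(\sqrt{\log n})$ rounds do not suffice, even if the output may be a dfa of any polynomial size. Fischlin [Fis01] proved cryptographic lower bounds on rounds for specially constructed concept classes. Ours concerns dfa, and it depends on the form of the hypothesis: we observe in the last section that one round suffices if the output may be nondeterministic.

The algorithm builds on the observation tables of [Gol78, Ang87], and on the alternate expansion and pruning of tables in [BDGW94]. It expands by all substrings of the sample, a set also used in distributional learning [CE07]. The new step is to extract a correct dfa from tables that are neither closed nor self-consistent. This step borrows the level structure of skip lists [Pug90] and the use of hitting sets for paths in [UY91]. The lower bound uses signatures in the manner of Angluin and Kharitonov [AK95], and repetition of the input in the manner of Pitt and Warmuth [PW90].

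It was suggested in [BDGW94] that the sequential part of learning dfa is obtaining the counterexamples. Our result supports this in a strong form. Once the strings to be classified correctly are at hand, everything else can be done in NC. Our two bounds do not match, and the exact number of rounds, between $\sqrt{\log n}$ and $\log^2 n$, remains open.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. The empty string is $\lambda$, and logarithms are to base 2 unless indicated. For $x=x_1\cdots x_\ell$ and $0\le i\le j\le\ell$, write $x(i,j]$ for the substring $x_{i+1}\cdots x_j$, which is empty when $i=j$. Concatenation extends to sets of strings in the usual way.

The target language is $L_*$, and its minimum dfa has $n_*$ states. A *Membership query* asks whether a string belongs to $L_*$. A *round* is a batch of queries, all chosen before any of them is answered. An automaton *fits* a set $X$ if it agrees with $L_*$ on every string of $X$. For a set $E$ of strings, define

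$$u\equiv_E v \quad\Longleftrightarrow\quad \text{for all } e\in E,\ \ (ue\in L_*\iff ve\in L_*).$$

This relation has at most $n_*$ classes, since strings leading to the same state of the target are equivalent.

A *PAC learner* receives a bound $n\ge n_*$ and parameters $\varepsilon,\delta$. It may ask Membership queries and draw labelled examples from an unknown distribution on $\Sigma^*$. With probability at least $1-\delta$, it must output a hypothesis whose error under that distribution is at most $\varepsilon$. Its resources may also depend on the length $m$ of the longest example drawn. We assume $n\ge2$ and $m\ge1$.

Our parallel machine is the COMMON CRCW PRAM, in which processors that write simultaneously to a cell must write the same value. Cells hold integers of logarithmic length, with unit-time arithmetic, and strings are stored one symbol per cell. As in [BDGW94], a query takes one step. Thus a machine running in time $T$ uses at most $T$ rounds.

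## 3 The Parallel Algorithm

In this section we prove the main theorem.

**Theorem 3.1.** There is a deterministic PRAM algorithm with Membership queries that, given a bound $n\ge n_*$ and a set $X$ of $N\ge1$ strings of length at most $m$, outputs a dfa that fits $X$ and has at most $n_*$ states. It runs in time $O(\log n\cdot\log(nNm))$, with a number of processors polynomial in $n$, $N$, and $m$.

Appendix C shows that the bound $n$ need not be supplied.

**Corollary 3.2.** Dfa are PAC learnable with Membership queries, by dfa with at most $n_*$ states, using polynomially many processors and time
$$O\!\left(\log n\cdot\log\frac{nm\log(2/\delta)}{\varepsilon}\right).$$

**Proof.** We use Occam's razor [BEHW87]. At most $2^n n^{n|\Sigma|}$ languages have a dfa with at most $n$ states. Draw $N=\lceil(n+n|\Sigma|\ln n+\ln(1/\delta))/\varepsilon\rceil$ examples in parallel. The probability that one of these languages has error above $\varepsilon$ and agrees with all the examples is at most $2^n n^{n|\Sigma|}e^{-\varepsilon N}\le\delta$. Now apply Theorem 3.1. □

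The theorem also gives exact identification whenever $X$ distinguishes $L_*$ from every other language that has a dfa with at most $n_*$ states.

We first explain the difficulty. Angluin's algorithm builds a dfa only when its table is closed and self-consistent, and we cannot afford to wait for this. For example, take the language $\{w_1\cdots w_i\#^i:0\le i\le k\}$ for a secret binary word $w$. A closed table with columns $\lambda,\#,\dots,\#^k$ reveals all of $w$, whereas a round of polynomially many queries uncovers only about $\log k$ further bits.

So we stop early. The automaton must then replace a string $sa$ by a row that only resembles it. After many replacements, a run may drift into a part of the target about which the table says nothing.

To control the drift, we keep a hierarchy of increasingly fine tables, and give each transition a *rank* that says which table it consults. Replacements made with fine tables will be invisible to coarser ones. Consulting a coarse table therefore cancels the drift caused by the finer ones.

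A run must consult coarse tables often enough, but the dfa has no spare states with which to count steps. The solution is that drift increases only when a run reaches a *different* state. It is therefore enough to bound the number of distinct transitions used between two coarser steps. This is a hitting set problem on the transitions.

**(Hierarchy of Tables)**

Let $W$ be the set of all substrings of strings in $X$, including $\lambda$. Put

$$Z=nN(m+1),\qquad h=\lceil\log Z\rceil+4,\qquad D=\lfloor\log_{4/3}(n|\Sigma|)\rfloor+1 .$$

Table $d$, for $0\le d\le D$, has rows $S_d$ and columns $E_d$. For $d\ge1$ its rows are built in $h$ steps,
$$S_{d-1}=S_{d,0}\subseteq S_{d,1}\subseteq\dots\subseteq S_{d,h}=S_d .$$
The construction below ensures three properties.

- **(T1)** $E_{d-1}\subseteq E_d\subseteq W E_{d-1}$.
- **(T2)** Distinct strings of $S_d$ are inequivalent under $\equiv_{E_d}$. In particular, $|S_d|\le n_*$.
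- **(T3)** If $j<h$, $s\in S_{d,j}$, and $w\in W$, then some $s'\in S_{d,j+1}$ satisfies $s'\equiv_{WE_{d-1}}sw$.

For a string $u$, let $\rho_d(u)$ be the row $s\in S_d$ with $s\equiv_{E_d}u$. By (T2) there is at most one such row. If there is none, let $\rho_d(u)=\lambda$.

**(Ranked Automaton)**

A *transition* is a pair $(s,a)\in S_D\times\Sigma$. Any assignment of ranks in $\{1,\dots,D\}$ to the transitions defines a dfa:

- its states are the strings of $S_D$, and its initial state is $\lambda$;
- its accepting states are those in $L_*$;
- a transition $(s,a)$ of rank $d$ leads to $\rho_d(sa)$.

**(Algorithm *FIT*)**

The algorithm is shown in Figure 1.

> 1. $S_0:=\{\lambda\}$; $E_0:=\{\lambda\}$;
> 2. **for** $d:=1$ **to** $D$ **do**
> 3. &emsp; $S_{d,0}:=S_{d-1}$;
> 4. &emsp; **for** $j:=1$ **to** $h$ **do** extend $S_{d,j-1}$ to $S_{d,j}$ **od**;
> 5. &emsp; $S_d:=S_{d,h}$; select the columns $E_d$ **od**;
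> 6. compute $\rho_d(sa)$ for all ranks $d$ and all transitions $(s,a)$;
> 7. $U_D:=S_D\times\Sigma$;
> 8. **for** $d:=D$ **downto** $1$ **do**
> 9. &emsp; choose $U_{d-1}\subseteq U_d$; give rank $d$ to the transitions in $U_d-U_{d-1}$ **od**;
> 10. **output** the ranked automaton $M$.

*Figure 1: Learning Algorithm FIT*

*Line 4, "extend":* Query all strings of $S_{d,j-1}\cdot W\cdot WE_{d-1}$ in one round. Consider the classes of $\equiv_{WE_{d-1}}$ that meet $S_{d,j-1}W$ but not $S_{d,j-1}$. Obtain $S_{d,j}$ by adding to $S_{d,j-1}$ one string of $S_{d,j-1}W$ from each such class. This gives (T3).

*Line 5, "select the columns":* By construction and by (T2) for $d-1$, any two rows of $S_d$ are separated by a column in $WE_{d-1}$. For each pair not separated by $E_{d-1}$, choose one such column. Let $E_d$ consist of $E_{d-1}$ and the chosen columns. This gives (T1) and (T2), and needs no new queries.

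*Line 6, "compute":* One round of queries to $S_D\cdot(\Sigma\cup\{\lambda\})\cdot E_D$ suffices. It is the last round.

*Line 9, "choose":* The transitions outside $U_d$ already have ranks greater than $d$. Let $M_d$ be the automaton obtained by provisionally giving rank $d$ to all of $U_d$. For each state $s$ and each suffix $y$ of a string in $X$, run $M_d$ from $s$ on $y$. If this run uses at least $h$ distinct transitions of $U_d$, let $H_d(s,y)$ be the set of the first $h$ of them. Choose $U_{d-1}$ so that

$$|U_{d-1}|\le\tfrac34|U_d|\quad\text{and}\quad U_{d-1}\text{ meets every set }H_d(s,y).\tag{1}$$

**(Correctness of *FIT*)**

A *walk* on $x=x_1\cdots x_\ell$ consists of ranks $d_1,\dots,d_\ell$ together with the states
$$q_0=\lambda,\qquad q_t=\rho_{d_t}(q_{t-1}x_t).$$
Call the walk *balanced* if, for each rank $d$ and each interval $I$ of positions in which all ranks are at least $d$,
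$$|\{q_t: t\in I,\ d_t=d\}|<h .$$
This condition counts states, so the number of positions of rank $d$ in $I$ may be arbitrarily large. The following lemmas are proved in Appendix A.

**Lemma 3.3.** If a walk on a string $x\in X$ is balanced, then its last state belongs to $L_*$ if and only if $x$ does. This holds for any positive values of $D$ and $h$.

**Lemma 3.4.** In line 9, a set satisfying (1) can always be found in an explicit list of $Z^{O(1)}$ candidates. Every transition receives a rank, and the run of $M$ on each $x\in X$ is a balanced walk.

**(Conclusion of proof)**

By the two lemmas, $M$ fits $X$. By (T2), it has at most $n_*$ states. The algorithm uses $Dh+1=O(\log n\log Z)$ rounds. Appendix B shows that its whole computation takes time $O(\log n\log Z)$ on $Z^{O(1)}$ processors. This proves Theorem 3.1.

## 4 Lower Bound

We now show that a learner that outputs dfa needs a growing number of rounds. Some complexity assumption is unavoidable, because if P = NP no queries are needed at all. We assume that there is a pseudorandom function family computable in NC$^1$ and secure against polynomial-size circuits. This follows, for example, from the decisional Diffie–Hellman assumption against such circuits [NR04].

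**Theorem 4.1.** Under this assumption, no polynomial-time PAC learner for dfa outputs a dfa and uses $o(\sqrt{\log n})$ rounds. This holds even for $\Sigma=\{0,1\}$, $\varepsilon=\delta=1/8$, and examples of length at most $n$, and whatever polynomial bounds the size of the output.

The proof has two parts. First, an example will contain arrays, each *followed* by the index of its relevant entry. A small dfa can use an array only if it knows the index in advance, and the target obtains this knowledge from encrypted hints. Second, the hints are so redundant that a query can probe their decryption only by splicing examples in many places. Secret fingerprints detect the splices, and the learner can discover only one level of fingerprints per round.

We use two standard consequences of the assumption. Let $\kappa$ be the security parameter.

**Fact 4.2** (see [Rom90] and [Gol04, Chapters 5 and 6]).

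1. There is a stateless signature scheme that is existentially unforgeable under chosen-message attack.
2. There is a private-key encryption scheme for messages of $4\log\kappa$ bits, secure under chosen-plaintext attack, whose decryption function for each fixed key has a branching program of size $\kappa^{O(1)}$.

For part 2, encrypt each bit $c$ as $(r,F(r)\oplus c)$, where $F$ is the pseudorandom function and $r$ is fresh.

Suppose that a learner contradicts the theorem. Let $\kappa$ be a large power of two, and give the learner the bound $n=\kappa^{c_0}$, where $c_0$ is the constant of Lemma 4.3 below. Let $R\ge1$ bound its number of rounds, so that $R=o(\sqrt{\log\kappa})$. Put
$$b=\lfloor(\log\kappa)/R\rfloor,\qquad V=\{0,\dots,\kappa^4-1\}.$$
Then $b^2=\omega(\log\kappa)$.

**(The Examples)**

Take a complete binary tree of depth $bR\le\log\kappa$. Give each node $v$ an independent uniform value $u_v\in V$. For each node $c$ with parent $v$, independently choose an array $A_c\in V^V$, uniformly subject to $A_c[u_c]=u_v$. The label of the example is the parity of the root's value.

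The example is a sequence of *blocks*. Each leaf $v$ has a *hint block*, whose content is an encryption of $u_v$. Each node $c$ other than the root has an *array block* with content $A_c$, and an *index block* with content $I_c=u_c$. For a leaf $v$, let $\mathrm{seg}(v)$ be its hint block. For a node $v$ with children $c,c'$, let
$$\mathrm{seg}(v)=\mathrm{seg}(c)\,[A_c]\,[I_c]\;\mathrm{seg}(c')\,[A_{c'}]\,[I_{c'}],$$
where brackets denote blocks. The example is the segment of the root.

Each example has a uniformly random *tag* of $\kappa$ bits. The *message* of a block consists of the tag, the block's position, and its content. The *record* of a block lists the tag, the content, a signature on the message, and all wire values of the circuit that verifies this signature. Records are padded to a common length $p$.

A block is written as $K$ copies of its record. Here $K=\kappa^{O(1)}$ exceeds the sizes of the verification circuits and of the decryption program. All examples use the same keys.

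**(The Target)**

The target rejects strings of the wrong length. Any other string is parsed into blocks and records. It is *well formed* if, in each block, the $g$th record gives consistent values to the wires of gate $g$ for every $g$, and the last record gives the output wire the value 1.

For the $i$th boundary between consecutive records, define $\Delta_i\in\mathbb F_2^p$ as follows. Within a block, it is the sum of the two records. Between blocks, it is the sum of their two tags, padded with zeros. The boundary is a *break* if $\Delta_i\ne0$. It is *inside* a segment if both records belong to that segment.

For $1\le j\le R$, call the nodes of depth $(j-1)b$ the *guards of level $j$*. For each level $j$ and boundary $i$, the target holds an independent uniformly random matrix $G_{j,i}\in\mathbb F_2^{b\times p}$. A guard $v$ of level $j$ is *tripped* if $G_{j,i}\Delta_i\ne0$ for some boundary $i$ inside $\mathrm{seg}(v)$.

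Each node has an output in $V\cup\{\bot\}$. At a leaf $v$, $\mathrm{out}(v)$ is the result of the decryption program, whose $g$th step reads its input bit from the $g$th record of the hint block. Arrays and indices are read from the first record of their blocks. For a node $v$ with children $c,c'$, use the first applicable case:

$$\mathrm{out}(v)=\begin{cases}\bot&\text{if $v$ is a tripped guard},\\ A_c[I_c]&\text{if }\mathrm{out}(c)=I_c,\\ A_{c'}[I_{c'}]&\text{if }\mathrm{out}(c')=I_{c'},\\ \bot&\text{otherwise.}\end{cases}$$

The target accepts a string if it is well formed and the output of the root is an odd number. Examples are well formed, have no breaks, and satisfy $\mathrm{out}(v)=u_v$ at every node. So the target gives them their stated labels.

The next three lemmas are proved in Appendix D.

**Lemma 4.3.** There is a constant $c_0$, independent of $R$ and of the learner, such that the examples have length at most $\kappa^{c_0}$ and the target has a dfa with at most $\kappa^{c_0}$ states.

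**(Answering Queries Without Decrypting)**

We may assume that the learner draws all its examples first. For $1\le j\le R$, define an oracle $O_j$ that behaves like the target, except at nodes of depth $jb$. At such a node $w$, it looks for a drawn example with the same tag as the first record of $\mathrm{seg}(w)$. It uses that example's value $u_w$ as the output, or $\bot$ if there is no such example.

Write $\mathrm{out}_j$ for the resulting outputs at depths up to $jb$. The oracle $O_j$ uses neither the encryption key nor the matrices of levels greater than $j$.

A well-formed query *contains a forgery* if one of its blocks has no break inside and carries a message that occurs in no drawn example.

**Lemma 4.4.** Suppose that the drawn examples have distinct tags. Consider a well-formed query that contains no forgery. If $v$ is a guard of level $j$ with at most $b$ breaks inside $\mathrm{seg}(v)$, then $\mathrm{out}_j(v)=\mathrm{out}(v)$.

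A *blinded* example is generated and labelled like an ordinary one, except that all its hints encrypt 0.

**Lemma 4.5.** For any fixed keys, a dfa with at most $2^\sigma$ states predicts the label of a blinded example with probability at most $1/2+2\sqrt\sigma/\kappa$.

**(Conclusion of proof)**

Choose the keys and matrices at random. In the *simulated run*, answer the learner's $j$th round with $O_j$. If the learner does not produce a dfa within its time bound, output a one-state dfa. Let $Q=\kappa^{O(1)}$ bound the number of queries. Consider three bad events in this run.

1. Two examples have the same tag. This has negligible probability.
2. A query contains a forgery. In the offending block all records are equal and all gates are checked, so it holds a valid signature on a new message. Since the run can be carried out with a signing oracle, this has negligible probability.
3. For some $j$, a query of round $j$ leaves untripped a guard of level $j$ that has more than $b$ breaks inside its segment.

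To bound the third event, note that the examples and the earlier answers do not depend on the matrices of level $j$. Neither, therefore, do the queries of round $j$. At the breaks of such a query, the vectors $G_{j,i}\Delta_i$ are independent and uniform. There are at most $\kappa$ guards in a level, so the event has probability at most $Q\kappa2^{-b^2}=o(1)$.

Suppose that no bad event occurs. In a well-formed query of round $j$, each guard of level $j$ is either tripped or covered by Lemma 4.4. In both cases $\mathrm{out}_j$ and $\mathrm{out}$ agree on it, and hence they agree at the root. All other queries are rejected by both oracles. So every answer is correct, and the simulated run equals the real run with the same random choices.

The real run produces a dfa that predicts a fresh example with probability at least $(7/8)^2$. The simulated run therefore achieves at least $49/64-o(1)$. It uses the encryption key only to encrypt. By chosen-plaintext security, blinding the fresh example changes this probability negligibly. But the output has polynomially many states, so Lemma 4.5 bounds the probability by $1/2+o(1)$. This contradiction proves Theorem 4.1.

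## 5 Other Hypotheses

We end with two simple observations on how the number of rounds depends on the output.

If the dfa may have $n_*(m+1)$ states, then $O(\log(m+1))$ rounds suffice. Run lines 1–6 of *FIT* with $h=2$ and $D=\lceil\log(m+1)\rceil$. Let the automaton remember its position, and at step $t\le m$ use rank $D-\nu(t)$, where $2^{\nu(t)}$ is the largest power of two dividing $t$. Between two positions of equal rank there is one of smaller rank. So all these walks are balanced, and Lemma 3.3 applies.

If the output may be nondeterministic, then one round suffices. Let $P$ and $E$ be the sets of prefixes and suffixes of strings in $X$, and query $PE$. The states are the classes of $P$ under $\equiv_E$, of which there are at most $n_*$. The initial state is $[\lambda]$, the accepting states are the classes contained in $L_*$, and there is an $a$-transition from $[s]$ to $[sa]$ whenever $sa\in P$.

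If $ay\in E$, the table entry of $[s]$ in column $ay$ equals that of $[sa]$ in column $y$. Hence every path from $[\lambda]$ labelled by $x\in X$ ends in an accepting state if and only if $x\in L_*$. The prefixes of $x$ provide one such path, so the automaton fits $X$. There are $2^{O(n^2)}$ possible outputs, and the argument of Corollary 3.2 gives a PAC learner. Thus the adaptivity required by Theorem 4.1 comes entirely from asking for a deterministic automaton.

## Appendix A. Proofs of Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** Set $d_0=0$, and note that $q_t\in S_{d_t}$ for all $t\ge0$. For $t\ge1$, let $\pi(t)$ be the last position before $t$ whose rank is at most $d_t$. For $s\in S_d$, let $\mathrm{age}_d(s)$ be the least $j$ with $s\in S_{d,j}$.

We prove two statements together, by induction on $t\ge1$. Write $d=d_t$.

- **(A$_t$)** $\mathrm{age}_d(q_t)\le\mathrm{age}_d(q_{\pi(t)})+1$.
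- **(B$_t$)** For every $u$ with $t\le u\le\ell$, we have $q_t\,x(t,u]\ \equiv_{E_{d-1}}\ q_{t-1}\,x(t-1,u]$.

Assume both at all positions $1,\dots,t-1$. Put $t'=\pi(t)$ and $j=\mathrm{age}_d(q_{t'})$.

*Claim 1.* $j<h$.

*Proof.* Let $t_0$ be the last position before $t$ with rank less than $d$. Let $t_1<\dots<t_k$ be the positions of rank $d$ strictly between $t_0$ and $t$, where possibly $k=0$. Then $t'=t_k$, and $\pi(t_i)=t_{i-1}$ for $1\le i\le k$.

Since $q_{t_0}\in S_{d-1}$, its age is 0. By (A), the age rises by at most one at each step of the sequence $q_{t_0},\dots,q_{t_k}$. So each of the ages $1,\dots,j$ occurs among $q_{t_1},\dots,q_{t_k}$, and these include at least $j$ distinct states. All ranks strictly between $t_0$ and $t$ are at least $d$. As the walk is balanced, $j<h$. □ Claim 1

*Claim 2.* For $t\le u\le\ell$, we have $q_{t-1}\,x(t-1,u]\ \equiv_{E_d}\ q_{t'}\,x(t',u]$.

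*Proof.* Each position $\tau$ with $t'<\tau<t$ has rank at least $d+1$. Therefore $E_d\subseteq E_{d_\tau-1}$, and the equivalence in (B$_\tau$) holds under $\equiv_{E_d}$. Chain these equivalences for $\tau=t-1,\dots,t'+1$. □ Claim 2

The string $x(t',t]$ belongs to $W$. By Claim 1 and (T3), some $s\in S_{d,j+1}$ satisfies
$$s\ \equiv_{WE_{d-1}}\ q_{t'}\,x(t',t].\tag{2}$$
By (T1), this equivalence also holds under $\equiv_{E_d}$. Claim 2 with $u=t$ then gives $s\equiv_{E_d}q_{t-1}x_t$. Hence $q_t=\rho_d(q_{t-1}x_t)=s$, which proves (A$_t$).

Now let $t\le u\le\ell$. Since $x(t,u]\in W$, equivalence (2) gives
$$q_t\,x(t,u]\ \equiv_{E_{d-1}}\ q_{t'}\,x(t',u].$$
Together with Claim 2 and $E_{d-1}\subseteq E_d$, this proves (B$_t$) and completes the induction.

Finally, every $E_d$ contains $\lambda$. By (B$_t$) with $u=\ell$, the membership of $q_t\,x(t,\ell]$ in $L_*$ does not depend on $t$. This string is $x$ for $t=0$, and it is $q_\ell$ for $t=\ell$. □

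For Lemma 3.4 we use the powering construction of small-bias spaces.

**Fact A.1** [AGHP92]. Choose $\alpha,\beta$ independently and uniformly in $\mathrm{GF}(2^g)$. For $1\le i\le k$, let $c_i$ be the inner product modulo 2 of the bit representations of $\alpha^{i-1}$ and $\beta$. Then for every nonempty $J\subseteq\{1,\dots,k\}$,
$$\Big|\,\mathbb E\,(-1)^{\sum_{i\in J}c_i}\Big|\le(k-1)/2^g .$$

**Proof of Lemma 3.4.** The choice is trivial if $U_d$ is empty. Otherwise, apply Fact A.1 with $k=|U_d|$ and $g=h+\lceil\log(n|\Sigma|)\rceil$. Regard the bits $c_i$ as describing a random set $U\subseteq U_d$. There are $2^{2g}=Z^{O(1)}$ candidates, and every bias is at most $2^{-h}\le1/(16Z)$.

For any $H\subseteq U_d$ of size $h$,
$$\Pr[U\cap H=\emptyset]=2^{-h}\sum_{J\subseteq H}\mathbb E\,(-1)^{|U\cap J|}\le2\cdot2^{-h}\le\frac1{8Z}.$$
There are at most $Z$ sets $H_d(s,y)$, so $U$ misses one of them with probability at most $1/8$. Also $\mathbb E|U|\le\frac{17}{32}|U_d|$. By Markov's inequality, $|U|>\frac34|U_d|$ with probability at most $17/24$. Since $1/8+17/24<1$, some candidate satisfies (1).

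It follows that $|U_0|\le(3/4)^Dn|\Sigma|<1$. So $U_0$ is empty and every transition receives a rank.

Suppose now that the run of $M$ on some $x\in X$ is not balanced. Then, for some $d$, there is an interval $I$ in which the run uses only ranks at least $d$, and reaches at least $h$ distinct states by transitions of rank $d$. It therefore uses at least $h$ distinct transitions of rank $d$ in $I$. Let $s$ be its state just before $I$, and let $y$ be the part of $x$ still unread at that point.

Every transition of rank at least $d$ leads to the same state in $M$ as in $M_d$. So the run of $M_d$ from $s$ on $y$ coincides with that of $M$ throughout $I$. The transitions of $U_d$ that it uses in $I$ are exactly those of rank $d$. Thus $H_d(s,y)$ is defined and is contained in $U_d-U_{d-1}$, contrary to (1). □

## Appendix B. Processor Complexity of *FIT*

We have $|W|\le Z^2$ and $|S_d|\le n$. Each pair of rows contributes at most one column during the whole execution, so $|E_d|\le n^2$. Rows have length at most $Dhm$, and columns have length at most $Dm$. Hence all tables and queries have size $Z^{O(1)}$.

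With polynomially many processors, a COMMON CRCW PRAM can concatenate two strings, compare two table rows, and find the first marked cell of an array, each in constant time. These operations suffice to form the queries in lines 4–6, to mark the rows and columns to be kept, and to evaluate $\rho_d$.

We must also compact the marked items, since otherwise the arrays would grow at every step. Store rows and columns in arrays of length $Y=Z^c$, allowing empty cells. After an expansion, at most $n^2$ items are marked in an array of length at most $YZ^2$.

The product of the pairwise differences of their indices has at most $n^4\log(YZ^2)$ prime divisors. For a large enough constant $c$, there are more primes than this below $Y$. So the indices are distinct modulo some integer at most $Y$. Test all moduli in parallel, take the first that works, and move each item to the residue of its index. This takes constant time, and therefore lines 1–6 take time $O(Dh)$.

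The field of Fact A.1 has polynomial size, and two polynomials of degree at most $g$ can be multiplied or divided in $O(g)$ steps. So an irreducible polynomial and the multiplication table can be found once, by exhaustive parallel search, in time $O(\log Z)$. Repeated squaring then produces all candidates in time $O(\log Z)$.

In line 9, compute all runs of $M_d$ by doubling on its transition maps. Mark the first occurrence of each transition of $U_d$ in each run, and select the first $h$ by prefix sums. Then test all candidates for (1) in parallel. Each of these steps takes time $O(\log Z)$.

The total time is $O(Dh+D\log Z)=O(\log n\cdot\log(nNm))$, on $Z^{O(1)}$ processors.

## Appendix C. When no bound on $n_*$ is known

The assumption $n\ge n_*$ was used only to guarantee $|S_D|\le n$. So try the values $n=2^{2^i}$ for $i=0,1,2,\dots$. Abandon an attempt if a compaction fails or if it ends with $|S_D|>n$. An attempt that is not abandoned produces a dfa that fits $X$, and (T2) still bounds its size by $n_*$.

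The last value tried is at most $\max(2,n_*^2)$. Since $\log n$ doubles between attempts, the total time is within a constant factor of the bound for the last attempt.

## Appendix D. Proofs of Lemmas 4.3–4.5

**Proof of Lemma 4.3.** There are $O(\kappa)$ blocks, each of a fixed polynomial length. We show that the target can be evaluated from left to right with $O(\log\kappa)$ bits of memory, with the keys and matrices built into the transition function.

The position takes $O(\log\kappa)$ bits, and the gate checks take $O(1)$ more. At any time, the products $G_{j,i}\Delta_i$ are being accumulated for at most two boundaries. This takes $2bR\le2\log\kappa$ bits. One more bit per level records whether its current guard is tripped.

The outputs can be computed without a stack. In a hint block, store the current node of the decryption program. After $\mathrm{seg}(c)$, keep $\mathrm{out}(c)$, pick up the entry $A_c[\mathrm{out}(c)]$ if $\mathrm{out}(c)\ne\bot$, and compare $\mathrm{out}(c)$ with $I_c$.

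If the comparison succeeds, keep this entry and the name of the parent, and suspend evaluation until the parent's segment ends. If it fails at a first child, nothing need be remembered while the second child is evaluated. If it fails at a second child, the parent's output is $\bot$. At the end of a guard's segment, replace its output by $\bot$ if it is tripped.

None of the constants depends on $R$ or on the learner. □

**Proof of Lemma 4.4.** Consider consecutive blocks with no break within or between them. Each carries a message from a drawn example, and all have the same tag. So their contents are those of a single example at the same positions. In particular, if $\mathrm{seg}(w)$ has no break inside, then $\mathrm{out}(w)$ is that example's value $u_w$.

We prove the following by induction on $i=0,\dots,b$: if $w$ has depth $jb-i$ and there are at most $i$ breaks inside $\mathrm{seg}(w)$, then $\mathrm{out}_j(w)=\mathrm{out}(w)$. The case $i=0$ follows from the previous paragraph, and the case $i=b$ is the lemma.

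Let $i\ge1$, and let $c,c'$ be the children of $w$. If $w$ is a tripped guard, both outputs are $\bot$. If neither child's segment contains more than $i-1$ breaks, apply the induction hypothesis to both. Otherwise one child's segment contains all the breaks inside $\mathrm{seg}(w)$, and there are two cases.

*All breaks are inside $\mathrm{seg}(c')$.* Then $\mathrm{seg}(c)[A_c][I_c]$ has the contents of a single example. By induction, $\mathrm{out}_j(c)=\mathrm{out}(c)=I_c$. So both outputs at $w$ equal $A_c[I_c]$.

*All breaks are inside $\mathrm{seg}(c)$.* Then $[A_c][I_c]\,\mathrm{seg}(c')[A_{c'}][I_{c'}]$ has the contents of a single example. Hence $A_c[I_c]=A_{c'}[I_{c'}]$, and by induction $\mathrm{out}_j(c')=\mathrm{out}(c')=I_{c'}$. Both outputs at $w$ equal this common array entry, whatever the outputs at $c$ may be. □

**Proof of Lemma 4.5.** We apply recursively the standard one-way communication bound for the index function (cf. [KNR99]). Fix the tag and all coins used for encrypting and signing. The hint blocks are then constant, and every other block is a function of its content. All distances below are total variation distances.

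Say that a random string *hides* a uniform value $u\in V$ *within* $\eta$ if the following holds for every starting state of the dfa. If $q$ is the state reached after reading the string, then $(q,u)$ is within distance $\eta$ of a pair whose components are independent and whose second component is uniform.

Put $\theta=\sqrt\sigma/\kappa^2$, $\eta_0=0$, and $\eta_{i+1}=2(\eta_i+\theta)$. We show by induction that $\mathrm{seg}(v)$ hides $u_v$ within $\eta_i$ when $v$ has height $i$. This is clear for leaves. Let $v$ have height $i+1$, and let $c$ be either of its children.

*Claim.* The string $\mathrm{seg}(c)[A_c][I_c]$ hides $u_v$ within $\eta_i+\theta$.

*Proof.* Fix a starting state, and let $q$ be the state after $\mathrm{seg}(c)$. The array $A_c$ is uniform in $V^V$ and independent of $(q,u_c)$, and $u_v=A_c[u_c]$. At a cost of $\eta_i$ in distance, we may therefore assume that $q$, $u_c$, and $A_c$ are independent, with $u_c$ uniform.

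Condition on $q$. The state $q'$ after the array block is a function of $A_c$ with at most $2^\sigma$ values. The entries of $A_c$ are independent, so their mutual informations with $q'$ satisfy
$$\sum_{a\in V}\mathrm I(A_c[a];q')\le\mathrm I(A_c;q')\le\sigma .$$
By Pinsker's inequality and concavity of the square root, $(q',u_c,A_c[u_c])$ is within distance $\sqrt{\sigma/|V|}=\theta$ of $(q',u_c,u)$, where $u$ is an independent uniform value. The state after the index block is a function of $(q',u_c)$. Averaging over $q$ proves the claim. □ Claim

The two halves of $\mathrm{seg}(v)$ are independent given $u_v$. By the claim, at a cost of $\eta_i+\theta$ we may replace the state after the first half by one that is independent of $u_v$ and of the second half. Condition on this state and apply the claim to the second half. The total cost is $2(\eta_i+\theta)=\eta_{i+1}$, which completes the induction.

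At the root, $\eta_{bR}\le2^{bR+1}\theta\le2\sqrt\sigma/\kappa$. A final state independent of the root's value predicts its parity with probability exactly $1/2$, and the lemma follows. □
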